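# Efficient Multigroup Networks: Hubs, Chains of Command, and Pyramids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the efficient networks of the multigroup connections model in two regimes. There are $m\ge4$ groups of equal size $s$, all intergroup coordination problems are equally important, and links are cheap enough for each group to be a clique. The first regime is $s\ge m^6/(\delta^2(1-\delta))$, where $\delta$ is the one-hop benefit. As coordination loses importance, the efficient network passes from the complete graph to a co-membership hub, a chain of command, layered pyramids, a star, and disjoint cliques. All boundaries are exact. In the second regime $m$ is sufficiently large in terms of $s$ and $\delta$, and the star is the only pyramid that can be efficient. In both regimes, apart from one boundary value, an efficient network is pairwise stable only if it is complete or has no interconnections.

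**Index Terms:** strategic network formation, efficiency, islands model, hierarchy

## I. Introduction

### A. Motivation and problem description

An organization can join its teams by single bridges, by bundles of redundant links, or by shared members. Mohagheghi, Ma, and Bullo [1] introduced a strategic model to decide among these structures. They analyzed two groups in detail and left open the exact boundaries for an arbitrary number of groups.

We study the efficiency side of this problem for identical groups. Two groups turn out to be a poor guide. In our regimes, bundles of disjoint links disappear. When groups are large, welfare maximization can instead force identical groups into a hierarchy with many levels.

### B. Related literature

Jackson and Wolinsky [2] showed that the efficient network of the homogeneous connections model is generically empty, a star, or complete. Exact solutions are also known when heterogeneity is attached to individuals, through separable costs [3] or node values [4].

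The closest model with groups is the islands model of Jackson and Rogers [5], who established short paths and high clustering over a range of costs. Our efficiency problem is the untruncated version of theirs. We know of no earlier determination of its solutions over the whole range of intergroup costs.

Bridges, bundles, and co-memberships are compared in [6]. A single center is optimal in the shortcut problem of [7], and hierarchies of teams appear in the spectrally optimized networks of [8].

Our pyramids have a counterpart in extremal graph theory. Falgas-Ravry and Vaughan [9] and Huang [10] showed that iterated layered constructions maximize the density of induced out-stars in directed graphs. The limiting proportions in Corollary V.2 are those of their construction for three-vertex stars. We also use Zykov's symmetrization [11]. Those results do not cover our problem, in which an undirected bridge may serve both of its ends and the choice of endpoints matters.

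### C. Statement of contribution

All results assume equal group sizes, equal intergroup importance, and the clique condition of [1].

For $m\ge4$ and $s\ge m^6/(\delta^2(1-\delta))$, Theorem V.1 identifies the efficient networks for every value of the importance. It gives both the number of interconnections and their endpoints. Beyond ties among the listed structures, the only freedom lies in the bridges among the last five groups of a chain of command. Corollary V.2 gives a range in which successive bottom layers grow by a factor tending to $1+\sqrt3$.

Theorem V.4 treats the opposite regime of many groups of fixed size. Corollary V.5 decides which efficient networks are pairwise stable in both regimes. We do not settle the sizes between the two regimes.

### D. Preliminaries

The group of individual $x$ is $\pi x$, and $d_{xy}$ denotes distance. An *interconnection* is a link between different groups. A vertex is *joined to* a group if it has a neighbor there. A network is *efficient* if it maximizes the sum of payoffs. It is *pairwise stable* if nobody gains by deleting a link, and no missing link benefits one end without harming the other. Uniqueness is always up to relabeling.

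## II. Multigroup Network Formation Model

There are $m\ge4$ groups of size $s\ge3$. As in [1], the payoff of $x$ is
$$U_x=\sum_{y\ne x}\hat F_{xy}\,\delta^{d_{xy}}-c\deg x,\qquad 0<\delta<1.$$
We take $\hat F_{xy}=1$ within groups and $\hat F_{xy}=f\in(0,1]$ across groups, and assume $0<c<y_3:=\delta-\delta^2$.

A missing link inside a group benefits both ends and harms nobody. We therefore consider only networks whose groups are cliques, and identify each with its graph $B$ of interconnections. Below, degrees and neighbors refer to $B$, while distances refer to the whole network.

Define the normalized cost
$$\lambda=\frac{c/f-y_3}{\delta y_3}.$$
Put $\psi(1)=\psi(2)=0$ and $\psi(d)=1+\delta+\dots+\delta^{d-3}$ for $3\le d\le\infty$. Then
$$U_x=\text{const}-f\delta y_3\Big[\lambda\deg_Bx+\sum_{y\neq x}\psi(d_{xy})\Big].\tag{1}$$
Let $e$ be the number of interconnections and $N_d$ the number of pairs at distance at least $d$. The efficient networks are the minimizers of the *loss*
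$$L=\lambda e+\sum_{\{x,y\}}\psi(d_{xy})\ \ge\ \lambda e+N_3+\delta N_4 .$$

**Definition II.1.** In the *hub*, one individual is linked to everybody, and there are no other interconnections.

A *pyramid* $\mathbf t=(t_1,\dots,t_\ell)$, with $t_1=1$ and $\sum t_i=m$, has $t_i$ groups in layer $i$. Each group outside the last layer has one *leader*, who is linked to one *contact* in every group of every later layer. All these contacts are distinct, and none is a leader.

The *star* is the pyramid $(1,m-1)$. The *chain* of command is the pyramid $(1,\dots,1)$.

The hub has loss $\lambda(m-1)s$. With $T_i=t_1+\dots+t_i$, a pyramid has loss
$$\begin{aligned}L(\mathbf t)={}&\binom m2\big[\lambda+(s-1)^2\big]-\sum_it_i\binom{m-T_i}2\\&+\sum_i\binom{t_i}2\big[2s-1-\lambda+\delta(s-T_{i-1})^2-\delta\mathbf 1_{i<\ell}\big].\end{aligned}\tag{2}$$
Indeed, two groups in different layers have $(s-1)^2$ pairs avoiding their bridge, and two groups in one layer have $s^2$ pairs. All of these are at distance at least three, except pairs of contacts of one leader. For two groups in layer $i$, the pairs of non-contacts are at distance four, except the pair of leaders. No other distance exceeds three.

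The hub ties with the chain at $\lambda^*$, and the star ties with disjoint cliques at $\lambda^\circ$, where
$$\lambda^*=\frac{m\,[(s-1)^2-(m-2)/3]}{2s-m},$$
$$\lambda^\circ=\frac{ms^2}{2(1-\delta)}-(s-1)^2-\frac{m-2}2\big[s^2-1+\delta(s-1)^2\big].$$
We say that *groups are large* if
$$s\ge \frac{m^6}{\delta^2(1-\delta)}.\tag{3}$$

## III. Results on Co-Membership

Put $\Delta=(m-1)s-e$ and $\eta=\frac{m-4}{2(m-1)}$. Let $C$ range over the components of $B$ having $e_C\ge1$ edges.

**Lemma III.1 (Pairs Beyond Distance Two).** Every network satisfies
$$N_3\ge\Delta\Big(\frac{ms}2+\eta e\Big)+\eta\Big(e^2-\sum_Ce_C^2\Big).\tag{4}$$
If $m\ge5$ and $\Delta=N_3=0$, the network is the hub.

*Proof.* Let $C$ have $n$ vertices, $n_\beta$ of them in group $\beta$. If two members of different groups are within distance two, then they lie in one component, or one is joined to the other's group. The number of such pairs is thus at most $\sum_C\mu(C)$, where
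$$\begin{aligned}\mu(C)&=\tfrac12\Big(n^2-\sum n_\beta^2\Big)+\sum_{xy\in C}(2s-n_{\pi x}-n_{\pi y})\\&=2se_C+\tfrac12n^2-\tfrac32\sum n_\beta^2-\sum_{x\in C}(\deg x-1)n_{\pi x}.\end{aligned}$$
Let $u$ be the least positive $n_\beta$. Cauchy–Schwarz and $\sum(\deg x-1)\ge n-2$ give $\mu(C)\le2se_C+h(u)$, with
$$h(u)=\frac{n^2}2-\frac{3u^2}2-\frac{3(n-u)^2}{2(m-1)}-(n-2)u.$$
Since $h'(u)\le2-4u$, we have $h(u)\le h(1)=\eta(n-1)^2\le\eta e_C^2$. Subtracting from $\binom m2s^2$ gives (4).

If $m\geq5$ and $\Delta=N_3=0$, equality holds throughout. There is then one component, a tree with counts $(1,s,\dots,s)$, and only its vertex in the first group has degree above one. This is the hub. ∎

**Theorem III.2 (Exclusion of Dense Structures).** Assume (3) and $\lambda=\lambda^*$. Every network with $e>\binom m2$, other than the hub, has greater loss than the hub.

*Proof.* We may assume $\Delta\ge0$ and must show $N_3>\lambda^*\Delta$. Rearranging the definition,
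$$\lambda^*=\frac{ms}2+\eta\binom m2+\varepsilon,\qquad\varepsilon=\frac{m(m-2)(3m-10)}{12(2s-m)}.$$
For $m\ge5$ we have $\varepsilon<\eta$, so Lemma III.1 suffices.

Let $m=4$, so that $\eta=0$ and $\varepsilon\Delta<2$. The integer $Z=N_3-2s\Delta$ equals $\sum_C(2se_C-\mu(C))$ plus the overcount in $\sum_C\mu(C)$. We are done unless $Z\le1$.

In that case every component is a tree with $u=1$, because either failure costs at least two. Denoting its other three counts by $n_1,n_2,n_3$, we get
$$2se_C-\mu(C)=\tfrac12\sum_{i<j}(n_i-n_j)^2+\sum_{x\in C}(\deg x-1)(n_{\pi x}-1).$$
As $e>6$, there are two links $xy,x'y'$ with $\pi x=\pi x'$ and $\pi y=\pi y'$. If they lie in different components, both $\{x,y'\}$ and $\{x',y\}$ are counted twice. If they are disjoint edges of one component, the last sum is at least two.

Hence, say, $x=x'$, which causes an overcount of at least $s-n_{\pi y}$. Now $Z\le1$ forces $n_1,n_2,n_3\ge s-1$. Thus $\Delta\le3$ and $\varepsilon\Delta<1$, which settles $Z=1$. If $Z=0$, all three counts equal $s$ and the network is the hub. ∎

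## IV. Bridge Connectivity Structure

Throughout this section we assume (3).

### A. An extremal problem

A *wiring* is a graph $B$ with at most one link, or *bridge*, between any two groups. Its *group graph* $Q$ records the bridged pairs. A vertex $x$ *reaches* group $\gamma$ if $B$ has a path $xyz$ with $\pi z=\gamma$.

For an ordered pair of distinct nonadjacent groups, let $a_{\beta\gamma}$ count the members of $\beta$ that reach $\gamma$. The wiring is *covered* if all these numbers are positive. For real $\nu$, set
$$W_\nu(B)=\sum_{(\beta,\gamma)}(a_{\beta\gamma}-\nu).$$
Pyramids are covered, and
$$W_\nu(\mathbf t)=\sum_it_i(t_i-1)(T_{i-1}-\nu).\tag{5}$$
Let $W^*(\nu)$ be the maximum of (5) over pyramids.

We first solve a relaxed problem. In an oriented graph $D$ on the groups, let $k_\beta$ be the in-degree of $\beta$ and $\bar d_\beta$ its number of non-neighbors. Call $\beta$ *universal* if $\bar d_\beta=0$. Call $D$ *admissible* if every non-universal vertex has positive in-degree. Define
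$$w(D)=\sum_\beta\bar d_\beta(k_\beta-\nu).$$
A *shift* replaces an arc $\alpha\to\gamma$ by $\beta\to\gamma$, where $\beta$ was not adjacent to $\gamma$. It preserves in-degrees and changes $w$ by $k_\alpha-k_\beta$.

**Lemma IV.1 (Oriented Relaxation).** Every admissible $D$ has $w(D)\le W^*(\nu)$. If equality holds, universal vertices have smaller in-degree than all others, and in-degree increases strictly along every arc with a non-universal tail.

*Proof.* Call an admissible maximizer of $w$ optimal.

(a) *An optimal graph has a universal vertex.* Otherwise all in-degrees are positive. Choose $\omega$ of least in-degree. For each non-neighbor $\gamma$ of $\omega$, shift one arc entering $\gamma$ to $\omega\to\gamma$. This does not lower $w$, and makes $\omega$ the only universal vertex. Reversing an arc that enters $\omega$ now raises $w$ and preserves admissibility.

(b) Order the vertices of an optimal graph by $\bar d$, breaking ties arbitrarily, and direct all edges forward. By (a), this *sorted orientation* is admissible. Each arc contributes the value of $\bar d$ at its head. Hence every sorted orientation is optimal, and $\bar d$ never decreases along an arc of an optimal graph.

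(c) *An acyclic optimal graph is transitive.* Otherwise choose $\beta\to\alpha\to\gamma$ with $\beta,\gamma$ nonadjacent and $\gamma$ earliest in a topological order. All in-neighbors of $\beta$ point to $\alpha$. Thus $k_\alpha>k_\beta$, and a shift raises $w$.

(d) Take an acyclic optimal graph with the largest number $r$ of sinks. By admissibility, it has a source pointing to all other vertices. A sink $\gamma$ accounts for
$$(r-1)(k_\gamma-\nu)+\sum_\beta(k_\beta+k_\gamma-2\nu),$$
where $\beta$ runs over the non-sinks not adjacent to it. This does not depend on the in-neighborhoods of the other sinks. Give every sink the in-neighborhood of the best one. The result is acyclic and optimal, so it has no new sinks. By (c), every non-sink points to every sink.

Deleting the sinks leaves an admissible graph and lowers $w$ by $r(r-1)(m-r-\nu)$. Induction on the number of vertices gives $w\le W^*(\nu)$.

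(e) Let $D$ be optimal. Two adjacent vertices with equal $\bar d$ have the same other neighbors: place them consecutively in a sorted orientation, in both orders, and apply (c).

By (b), a directed cycle through a non-universal vertex would therefore give three pairwise adjacent non-universal vertices with the same other neighbors. Place them consecutively as $\alpha_1,\alpha_2,\alpha_3$ in a sorted orientation, and let $\beta$ be their earliest non-neighbor. Every in-neighbor of $\beta$ is adjacent to $\alpha_1$, and points to it by transitivity. Hence $k_\beta\le k_{\alpha_1}<k_{\alpha_2}$, and shifting $\alpha_2\to\alpha_3$ to $\beta\to\alpha_3$ raises $w$.

So $D$ becomes acyclic after reorienting the arcs among universal vertices. The remaining claims follow from (b) and (c). ∎

**Lemma IV.2 (Upper Bound).** Every covered wiring has $W_\nu(B)\le W^*(\nu)$.

*Proof.* Ignore isolated vertices. Orient each component containing a cycle so that every vertex has an entering arc. Orient each tree away from a root. Let $k_\beta$ count the arcs entering group $\beta$. Choose the roots so that the decreasing rearrangement of $(k_\beta)$ is lexicographically largest.

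For nonadjacent $\beta,\gamma$, let $b$ count the roots in $\beta$ that reach $\gamma$. Then $a_{\beta\gamma}\le k_\beta+b$. Call $(\beta,\gamma)$ *special* if $b>0$.

For a special pair, choose paths $x_j\to y_j\to z_j$ from these $b$ roots to $\gamma$. They lie in different trees. Moving all the roots to the $y_j$, or all to the $z_j$, raises $k_\beta$ by $b$. The choice of roots therefore implies
$$\max_jk_{\pi y_j}\ge k_\beta+b,\qquad k_\gamma\ge k_\beta+b.\tag{6}$$
In particular, $(\gamma,\beta)$ is not special.

Project the orientation to $Q$. For every special pair, choose $\alpha=\pi y_j$ attaining the maximum and shift $\alpha\to\gamma$ to $\beta\to\gamma$. An arc determines its tree and root, so different pairs move different arcs. Call the resulting graph $D$.

A non-edge with neither order special persists, with $k_\beta\ge a_{\beta\gamma}$ and $k_\gamma\ge a_{\gamma\beta}$. A special one is replaced by $\{\alpha,\gamma\}$, with $k_\alpha\ge a_{\beta\gamma}$ and $k_\gamma\ge a_{\gamma\beta}$. Thus $D$ is admissible and $W_\nu(B)\le w(D)\le W^*(\nu)$. ∎

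A covered wiring is *extremal* if it attains this bound for some $\nu$. The components of the complement of $Q$ are its *classes*. A class is *nontrivial* if it contains at least two groups.

**Lemma IV.3 (Extremal Wirings).** In an extremal wiring, $Q$ is complete multipartite. The classes can be listed as $K_1,\dots,K_\ell$, with sizes $t_1\le\dots\le t_\ell$, so that every group $\beta$ has, for each later nontrivial class $K_j$, a member $h_\beta^j$ joined to all groups of $K_j$.

Call the ends in $K_j$ of these bridges *inlets*. One of the following holds.

1. The inlets are all distinct, $t_1=1$, and the nontrivial classes have different sizes.
2. The sizes are $(1^p,2,r,\dots)$, with $p\ge0$ ones and $r\ge2$. The two groups of $K_{p+1}$ share exactly one inlet, which lies in $K_{p+2}$. No other inlets coincide.

For $\beta,\gamma\in K_i$ we have $a_{\beta\gamma}=T_{i-1}$, except that in case 2 it equals $p+1$ when $\beta$ lies in $K_{p+1}$ or contains the shared inlet.

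*Proof.* Split each vertex according to the classes of its neighbors. There is room, since $s\ge m$. No $a_{\beta\gamma}$ decreases, so by extremality none changes. In particular, distinct vertices of $\beta$ that reach $\gamma$ after splitting were distinct before. It therefore suffices to treat the split wiring. It is a vertex-disjoint union of graphs $B_{KK'}$, each consisting of the bridges between classes $K$ and $K'$, possibly equal.

Use the orientation and the graph $D$ of Lemma IV.2. Equality there gives two facts.

- **(E)** In a group of a nontrivial class, every non-root vertex of $B$ has exactly one entering arc and reaches all groups not adjacent to its own.
- Every moved arc $\alpha\to\gamma$ has $k_\alpha=k_\beta+b\le k_\gamma$.

Also, rerooting one tree shows that $k_{\pi x}<k_{\pi y}$ whenever $y$ is a child of a root $x$.

*Step 1: for nontrivial $K,K'$, some group of $K\cup K'$ has no outgoing arc in $B_{KK'}$.*

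Let $M$ consist of the groups of largest in-degree in $K\cup K'$. Some group of $K$ is non-universal in $D$, so by Lemma IV.1 all groups of $M$ are. Every arc of $B_{KK'}$ leaving a group of $M$ was therefore moved. It ends in $M$ and runs from depth one to depth two of a tree.

Suppose every group of $M$ has such an arc. Choose one, $y\to z$, whose root $x$ minimizes $k_{\pi x}$. The group $\pi z$ has an outgoing arc $y'\to z'$, with root $x'$. Since $\pi x$ and $\pi z$ are nonadjacent, $y'$ reaches $\pi x$ by (E). The children of $y'$ lie in $M$ at depth two, so they are leaves. Hence $x'$ has a child in $\pi x$, giving $k_{\pi x'}<k_{\pi x}$, a contradiction.

*Step 2: the shape of $B_{KK'}$.*

Let $\gamma\in K'$, say, be the group from Step 1. By (E), its vertices in $B_{KK'}$ are leaves, and each of their neighbors is joined to all non-neighbors of $\gamma$.

Suppose $K=K'$. The complement of $Q$ is connected on $K$, so $\gamma$ has no neighbor in $K$. No vertex of $B_{KK}$ then reaches $\gamma$, and (E) shows that $B_{KK}$ is empty. Thus $Q$ is complete multipartite.

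Suppose $K\ne K'$, with sizes $t,t'$. Then $B_{KK'}$ consists of $t$ stars centered in $K$, each meeting every group of $K'$. If they are disjoint, they contribute $tt'(t'-1)$ to $\sum a_{\beta\gamma}$.

Otherwise some center is not a root, and (E) makes $B_{KK'}$ connected. It then has at most $tt'+1-t$ vertices in $K'$, and contributes at most
$$tt'(t'-1)+\tau(t,t'),\qquad\tau(t,t')=(t-1)(t+1-t').$$
Stars with one common leaf attain this value and cover both classes. So equality holds, and we call the classes *tied*. For $t=2$, exactly one leaf is shared.

If $t>t'$, the tied configuration centered in $K'$ exceeds this bound by $(t-t')(t-1)(t'-1)$, and $\tau(t,t')>0$. The centers therefore lie in the smaller class. Equal nontrivial classes are tied, since $\tau(t,t)>0$. Between a singleton class and a nontrivial class, a single star is the unique best choice.

Consequently $W_\nu(B)$ equals expression (5) for the sorted sizes, plus $\tau$ for each tied pair. Without ties, coverage forces $t_1=1$, and case 1 holds.

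*Step 3: the possible ties.*

Choose a tied pair of sizes $t\le t'$, maximizing first $t'$ and then $t$. No class has size $t''$ strictly between them. Otherwise $\tau(t,t')<\min\{0,\tau(t,t'')\}$, and we gain by dropping this tie and tying the smaller class to that class, if it is not tied to it already. We may thus list the chosen classes consecutively, with no later class involved in a tie.

Let $T$ groups precede them. Put $\theta=T-\nu$, $N=t+t'-1$, and $\chi=t'-3-2\theta$. Their two terms in (5), together with their tie, sum to
$$N(N-1)(\theta+1)+(t-1)(t'-1)\chi.$$
Replace them by untied classes of sizes $(1,j,N-j)$, where $0\le j\le t-1$ and an empty class is omitted. The new terms sum to
$$N(N-1)(\theta+1)+j(N-j)(\chi+t-1-j).$$
Move the new singleton to the front, so that the wiring is covered. An earlier class of size $u$ gains $u(u-1)$ and loses at most $2(u-1)$ from dropped ties. The total $\Gamma$ of these changes is nonnegative. Extremality gives
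$$\Gamma+j(N-j)(\chi+t-1-j)\le(t-1)(t'-1)\chi.$$
Taking $j=0$ and $j=t-1$ yields $\chi=\Gamma=0$. Then $j=1$ yields $t=2$.

If an earlier class had size $u\ge2$, then $\Gamma=0$ would force $u=t'=2$. The replacement with $j=1$ would be extremal and have two untied classes of size two, contrary to Step 2. So all earlier classes are singletons, and case 2 holds. ∎

### B. Efficiency

Let $\lambda>0$. A *sparse optimum* minimizes $L$ among networks with $e\le\binom m2$. From now on,
$$\nu=\frac{\delta s^2+2s-1-\lambda}{2\delta s}.\tag{7}$$

A *cherry* is a path of two bridges. Its pair of ends is a *shortcut* if neither lies on a bridge between their two groups. If a triple of groups carries two cherries, each has an end on the third bridge. So each triple yields at most one shortcut, and only when it carries exactly one cherry. Let $\sigma\le\binom m3$ be the number of shortcuts.

For nonadjacent $\beta,\gamma$, let $X_{\beta\gamma}$ count the pairs in $\beta\times\gamma$ at distance three in which neither member reaches the other's group. Such a pair is connected by a three-step path that begins and ends with a bridge.

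A covered wiring has diameter at most four. Counting as for (2) gives
$$\begin{aligned}L={}&\binom m2\big[\lambda+(s-1)^2\big]-\sigma\\&+\sum_{\{\beta,\gamma\}\notin Q}\big[2s-1-\lambda+\delta(s-a_{\beta\gamma})(s-a_{\gamma\beta})-\delta X_{\beta\gamma}\big].\end{aligned}\tag{8}$$
Each group has at most $m-1$ bridge ends, so
$$L=\binom m2\big[\lambda+(s-1)^2\big]-\delta sW_\nu(B)+R,\qquad|R|\le m^4/2.\tag{9}$$

**Lemma IV.4 (Reduction).** A sparse optimum with $e>0$ is an extremal wiring, and $W^*(\nu)-W_\nu(B)<m^{-2}$.

*Proof.* Let $d_{\beta\gamma}$ be the distance between members of $\beta$ and $\gamma$ that have no interconnections. Put $\rho=\lambda/s^2$ and $\Lambda=\rho e+\sum\psi(d_{\beta\gamma})$. When $e\le\binom m2$, at most $m^3s$ pairs contain the end of an interconnection. By (3), therefore,
$$0\le\Lambda-L/s^2\le\delta^2/64.$$
If $q$ pairs of groups are linked, then
$$\Lambda=(1+\delta)\binom m2+(\rho-\delta)q+\rho(e-q)+\sum\big(\psi(d_{\beta\gamma})-1-\delta\big)_+.$$

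Suppose $0<q<m-1$. At most $\binom{q+1}2$ pairs of groups are connected. Hence $\Lambda$ exceeds the linear interpolation between its values for disjoint cliques and for the star by at least
$$\frac{\delta^2}{1-\delta}\cdot\frac{q(m-1-q)}2\ge\frac{\delta^2}2.$$
This is impossible, so $q\ge m-1$.

The first two terms of $\Lambda$ now interpolate between the star and the chain. Any $d_{\beta\gamma}\ge5$ adds at least $\delta^2$, so none occurs. If $\rho>\delta/2$, the third term forces $e=q$. If $\rho\le\delta/2$, comparison with the chain forces $q=\binom m2=e$. Thus $B$ is a covered wiring.

Let $\phi(z)=W^*(z)-W_z(B)\geq0$. By (9), $\phi(\nu)\le m^4/(\delta s)<m^{-2}$. The function $\phi$ is a maximum of affine functions with integer coefficients, whose slopes are not all equal and differ by less than $m^2$. It attains its minimum at a breakpoint, so that minimum is rational with denominator less than $m^2$. It must be zero. ∎

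A *chain variant* is a wiring with $\binom m2$ bridges and the same loss as the chain. Equivalently, every triple of groups carries exactly one cherry, and different cherries have different pairs of ends.

**Lemma IV.5 (Chain Variants).** A chain variant agrees with the chain except possibly in the bridges among its last five groups.

*Proof.* If a vertex $h$ is not joined to a group $\beta\neq\pi h$, then at most one neighbor of $h$ is. Indeed, suppose two neighbors $x,x'$ are. The bridge between their groups avoids both. So the cherry on $\{\beta,\pi x,\pi x'\}$ is centered in $\beta$ and repeats the ends $x,x'$.

Let $h$ have maximum degree $d$, and suppose it misses a group $\beta$. Let $y\in\beta$ be the end of the bridge to $\pi h$. For every neighbor $x$ of $h$, either $x$ is joined to $\beta$ or $y$ is joined to $\pi x$. By maximality, the first alternative holds for exactly one neighbor $x_0$, and $y$ is not joined to $\pi x_0$.

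For each of the other $d-1$ neighbors $x$, the cherry on $\{\beta,\pi x_0,\pi x\}$ must be centered in $\pi x$. So $d-1$ neighbors of $y$ are joined to $\pi x_0$, and $d\le2$. There are then at most $\binom m2$ cherries, which forces $m\le5$.

For $m\ge6$, some vertex is therefore joined to all other groups. Its neighbors have no other bridges, as each triple carries only one cherry. Delete its group and repeat. ∎

**Theorem IV.6 (Placement of Bridges).** Every sparse optimum with $e>0$ is a chain variant or a pyramid with nondecreasing layer sizes.

*Proof.* Apply Lemmas IV.4 and IV.3. If $Q$ is complete, (8) gives a chain variant. Assume it is not.

There are $\sigma_0=\sum t_i\binom{m-T_i}2$ triples having exactly one group in their earliest class. No other triple carries a cherry, except the one through the shared inlet in case 2.

Let $\beta,\gamma\in K_i$, and let $uu'v'v$ be a path for a pair counted by $X_{\beta\gamma}$. Neither $u$ nor $v$ is an inlet, since an inlet reaches all other groups of its class. So $u',v'$ lie in later classes. If $u'v'$ were a bridge, its later end would be a shared inlet at least two classes after $K_i$, which is impossible. Thus $(u,v)=(h_\beta^j,h_\gamma^j)$ for some $j>i$.

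Say that a group $\beta$ of a nontrivial class $K_i$ *breaks at* $j$ if $i<j<\ell$ and $h_\beta^j\ne h_\beta^{j+1}$. If it has $b_\beta$ breaks, then
$$X_{\beta\gamma}\le\mathbf 1_{i<\ell}+b_\beta+b_\gamma.\tag{10}$$
Each break adds $t_i-1$ to the sum of these bounds. We show that it costs at least as much.

For $\gamma\in K_j$ and $\zeta\in K_{j+1}$, the triple $\{\beta,\gamma,\zeta\}$ carries a cherry only if $h_\gamma^{j+1}$ is the inlet from $\beta$.

- If this fails for some $\gamma\in K_j$, then $t_{j+1}>t_i-1$ of the $\sigma_0$ triples yield no shortcut. Different breaks lose different triples.
- If it holds for all $\gamma\in K_j$, then (10) improves by one for every pair in $K_j$. This saves $\binom{t_j}2\ge t_i-1$, strictly in case 1. At most one $\beta$ does this for a given $j$, because some group of $K_j$ has no shared inlet.

In case 2, (10) also improves by one for $K_{p+1}$, whose two centers reach each other's groups. Altogether,
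$$\sigma+\delta\sum X_{\beta\gamma}\le(\sigma_0+\iota)+\delta\Big(\sum_{i<\ell}\binom{t_i}2-\iota\Big),\tag{11}$$
where $\iota=0$ in case 1 and $\iota=1$ in case 2.

*Case 2 is not optimal.* Average the pyramids $(1^{p+2},r,\dots)$ and $(1^{p+1},r+1,\dots)$ with weights $(r-1)/r$ and $1/r$. The average has as many bridges as $B$. Its number of shortcuts is $\sigma_0+1+(r-1)/2$, and its value of $\sum X_{\beta\gamma}$ is at least the last parenthesis in (11).

With $u=s-p-1$, the two tied classes of $B$ contribute
$$u^2+(r-1)u(u-1)+\binom{r-1}2(u-1)^2$$
to $\sum(s-a_{\beta\gamma})(s-a_{\gamma\beta})$. The corresponding average is $\frac{(r-1)^2}2(u-1)^2+\frac{r+1}2u^2$, which is larger by $(r-1)/2$. By (8), the loss of $B$ exceeds the average loss by at least $(1-\delta)(r-1)/2>0$.

*Case 1 gives a pyramid.* Here (11) gives $L(B)\ge L(\mathbf t)$, so equality holds. There are no breaks, all $\sigma_0$ triples yield shortcuts, and (10) is tight. Each group of a nontrivial class other than the last thus has a single leader, which is not an inlet.

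Consider a singleton group and two groups from consecutive nontrivial classes. Their cherry must be centered in the singleton. So that group also has one leader serving all nontrivial classes.

A triple of two singleton groups and one group of $K_\ell$ shows that exactly one end of the bridge between the singletons is a leader. Direct the bridge away from that end. A cyclic triangle would carry no cherry, so this tournament is transitive. Each of its triangles has its only cherry in its first group, so the contacts are distinct. Hence $B$ is the pyramid $\mathbf t$. ∎

## V. Multigroup Connectivity Structure

### A. Large groups

**Theorem V.1 (Efficiency with Large Groups).** In the model of Section II, let $m\ge4$ and $s\ge m^6/(\delta^2(1-\delta))$. The efficient networks are exactly:

1. the complete graph, if $\lambda<0$;
2. the hub, if $0<\lambda<\lambda^*$;
3. the pyramids minimizing (2), together with the chain variants when the chain is a minimizer, if $\lambda^*<\lambda<\lambda^\circ$;
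4. the disjoint union of cliques, if $\lambda>\lambda^\circ$.

At $\lambda^*$ and $\lambda^\circ$, the networks efficient immediately on either side are the efficient ones. At $\lambda=0$, they are the networks of diameter at most two whose groups are cliques.

With $\nu$ as in (7), the minimizing pyramid is the chain for $\nu\ge m$ and the star for $\nu\le-m$.

*Proof.* For $\lambda\le0$, use $L\ge\lambda e$, with equality exactly for diameter at most two.

If $\nu\ge m$, every pyramid other than the chain has $W_\nu\le-4$, while the chain has $W_\nu=0$. Next, every pyramid has $\sum t_i(t_i-1)T_{i-1}\le(m-2)e$, with equality for the star. Hence
$$W_\nu(\mathbf t)-W_\nu(\text{star})\le(m-2+2\nu)(e-m+1).$$
Since $\delta s>m^4$, equation (9) proves the last assertion.

We have $\lambda^*\le ms$ and $\lambda^\circ\ge(\delta+m\delta^2/2)s^2$. Thus $\nu>m$ at $\lambda^*$ and $\nu<-m$ at $\lambda^\circ$. By Theorems III.2 and IV.6, the efficient networks at $\lambda^*$ are the hub and the chain variants.

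Loss is affine in $\lambda$, and the hub is also efficient at $0$. So it is uniquely efficient on $(0,\lambda^*)$. For $\lambda>\lambda^*$, the chain beats every network with $e>\binom m2$. Theorem IV.6 and the definition of $\lambda^\circ$ complete the proof. ∎

Each layer's term in (2) depends only on $T_{i-1}$ and $T_i$. An efficient pyramid can therefore be found by a shortest-path computation with $O(m^2)$ operations. For example, $m=30$ and $\nu=1/4$ give the layers $(1,3,7,19)$.

**Corollary V.2 (Shape of the Pyramid).** Consider instances satisfying (3), with $\nu\ge0$ and $M=m-\nu\to\infty$. In any efficient pyramid, $t_\ell/M\to(3-\sqrt3)/2$. For every fixed $j\ge0$, moreover, $t_{\ell-j}/t_{\ell-j-1}\to1+\sqrt3$.

*Proof.* Put $\xi=1+\sqrt3$, $\kappa=2/\sqrt3-1$, and $u_i=(T_i-\nu)_+$. The $i$th term of (5) is at most
$$(u_i-u_{i-1})^2u_{i-1}=\kappa(u_i^3-u_{i-1}^3)-\kappa(u_i-u_{i-1})(u_i-\xi u_{i-1})^2.$$
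Rounding a geometric sequence with ratio $\xi$, preceded by singleton layers, gives $W^*(\nu)\ge(\kappa-o(1))M^3$. By Lemma IV.4, the subtracted terms total $o(M^3)$ in an efficient pyramid.

Its layer sizes are nondecreasing, so $W_\nu\le t_\ell M^2$ and $t_\ell\ge(\kappa-o(1))M$. The last subtracted term now forces $u_{\ell-1}/M\to1/\xi$. The earlier layers have value at least $(\kappa-o(1))u_{\ell-1}^3$, so the argument repeats. ∎

**Remark V.3.** The condition $m\ge4$ is necessary. For $m=3$, $\lambda=7s/4$, and large $s$, the chain is the best listed network. Yet a second, disjoint link between two of its groups lowers the loss by $2s-\lambda-O(1)>0$.

The last theorem of [1] asserts that an efficient network uses one representative per group. This fails in general: the chain has $\binom m3$ shortcuts, while a complete graph on representatives has as many bridges and no shortcuts.

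### B. Many groups

**Theorem V.4 (Efficiency with Many Groups).** In the model of Section II, fix $s$ and $\delta$. For all sufficiently large $m$ and every $\lambda\neq0$, each efficient network is the complete graph, the hub, the star, or the disjoint union of cliques.

*Proof.* Assume $\lambda>0$. The star and the hub tie at
$$\lambda^\dagger=\tfrac12\big[ms+m-4+\delta(m-2)(s-1)\big].$$
We first show that they are the only best connected networks there. Lemma III.1 handles $\Delta\le0$, so let $\Delta>0$.

Put $J=(m-1)(s-1)$ and $k=e-m+1=J-\Delta\ge0$. Let $\omega$ count the edges outside a component of $B$ with the most edges. By (4),
$$N_3\ge\tfrac12\Delta(ms+m-4)+\eta\Delta k+\tfrac12(m-4)\omega.\tag{12}$$
If $\Delta<(1-\delta)J/2$, then $N_3-\lambda^\dagger\Delta\ge\Delta(\eta k-\delta J/2)>0$ for large $m$. So assume $\Delta\ge(1-\delta)J/2$.

Call the chosen component, and every component with at least $4s$ edges, *big*. The set $Y$ of individuals outside big components satisfies
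$$|Y|\ge\Delta+s-1-\omega/(4s).$$
By connectedness, at most $2\omega$ groups lie wholly in $Y$. The number of intergroup pairs in $Y$ is therefore at least
$$\tfrac12|Y|(|Y|-s+1)-s\omega\ge\tfrac12\Delta(\Delta+s-1)-(m/4+s)\omega.$$

Consider a path of length at most three between such a pair. If it uses a big-component edge, that edge is in the middle and the other two lie inside groups. This accounts for at most $e(s-1)^2$ pairs. The remaining paths lie in a graph of maximum degree at most $5s$ with at most $\omega$ interconnections, so there are $O(s^2\omega)$ of them. Hence
$$N_4\ge\tfrac12\Delta(m-2)(s-1)-\tfrac12\Delta k-ks^2-\big(m/4+O(s^2)\big)\omega.$$
Together with (12), this gives
$$N_3+\delta N_4-\lambda^\dagger\Delta\ge k\big[(\eta-\delta/2)\Delta-s^2\big]+\omega\big[m/4-O(s^2)\big].$$
Both brackets are positive for large $m$. If $k=\omega=0$, then $B$ is a tree with one vertex in each group, and (4) is strict unless it is the star. This proves the claim.

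The hub is optimal at $\lambda=0$, and no connected network has fewer links than the star. So for every $\lambda>0$, a best connected network is one of these two.

Finally, allow disconnected networks. For $\lambda<ms/2$, Lemma III.1 makes the hub uniquely efficient. Otherwise, a connected part with $m'\ge2$ groups saves at most
$$\binom{m'}2\frac{s^2}{1-\delta}-\lambda(m'-1)$$
over disjoint cliques. In an efficient network this saving is nonnegative, so $m'\ge m(1-\delta)/s$. Each such part is thus a hub or a star. For both types, the saving divided by $m'-1$ increases strictly with $m'$. A single spanning structure is therefore strictly better than any nonempty collection of smaller ones with nonnegative savings. ∎

For $\lambda\ne0$, all finite distances in the efficient networks of Theorems V.1 and V.4 are at most four. Both classifications therefore persist if, as in [5], benefits vanish beyond a fixed distance, provided that distance is at least four.

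### C. Pairwise stability

**Corollary V.5 (Stability Versus Efficiency).** Under the assumptions of Theorem V.1 or V.4, let $\lambda\ne0$. An efficient network is pairwise stable if and only if it is complete or is the disjoint union of cliques.

*Proof.* The complete graph is stable for $\lambda<0$, by (1) and $c<y_3$. Efficient disjoint cliques are stable, since a mutually acceptable new link would raise welfare.

In the hub, the center can drop an interconnection and remain within distance two of everybody. By (1), it gains. When the star is efficient in Theorem V.4, we have $\lambda\ge ms/2>s/(1-\delta)$, so its leader gains by dropping a bridge.

It remains to treat the wirings of Theorem V.1. If $\lambda>ms/(1-\delta)$, either end gains by dropping any bridge. Otherwise $\nu\ge m$, and the network is a chain variant.

Choose a vertex $x$ with two bridges $xy,xz$, and delete $xy$. Through $z$, the vertex $x$ stays within distance four of all members of $\pi y$. It stays within distance three of everybody else, and among those only neighbors of $y$ become more distant. So $\sum_v\psi(d_{xv})$ rises by at most
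$$(1+\delta)s+m<2s<\lambda^*\le\lambda,$$
and $x$ gains. ∎

## VI. Conclusion

For at least four identical groups that form cliques, we determined the efficient networks when the groups are large relative to their number, and when they are numerous relative to their size. Large groups are best connected, over a wide range of costs, by a hierarchy in which outgoing bridges are concentrated in a leader and incoming bridges are spread over different members. Self-interested individuals do not sustain these hierarchies where they are efficient.

The sizes between the two regimes, the case of three groups, and unequal sizes or importances remain open.
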